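# A Short Proof of Identifiability for Nonlinear ISA with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Setlur, Póczos and Black that contrastive learning with auxiliary variables identifies the sources in nonlinear Independent Subspace Analysis (ISA). At a given point, we combine log-likelihood ratios so that their gradient vanishes. Their Hessians then transform as if the mixing were linear, and two substitutions in one matrix identity show that each learned subspace is a source subspace. No second derivative of the mixing appears. The separability assumption is used exactly as stated, with one direction common to all sources, which closes a gap in the original proof sketch. One further step covers mixing functions that are merely continuous.

## 1. Introduction

Nonlinear ISA asks whether multivariate sources can be recovered from an unknown invertible mixture of them. For scalar sources, Hyvärinen, Sasaki and Turner [1] showed that this is possible when an observed auxiliary variable makes the sources conditionally independent and modulates them richly enough. Setlur, Póczos and Black [2] stated the multivariate theorem and applied it to speech. Their proof sketch follows [1]. It differentiates a likelihood identity twice through the unknown change of coordinates and then stacks the results into a linear system for the first and second derivatives of that map.

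Later work identifies subspaces under other hypotheses, both with auxiliary variables [3] and for additive or related generators [4, 5, 6]. These hypotheses do not follow from those of [2] (sec. 3), and we know of no earlier complete proof of the theorem of [2].

Our ingredients have precedents. Subtracting log-densities at two auxiliary values comes from [1]. Theis [7] used Hessians of log-densities to simplify identifiability for linear mixtures. Closest to our first step, Montagna [8] observed that Hessians of log-likelihood differences transform by congruence where the source scores vanish, and used this at the mean of scalar Gaussian sources to recover a causal graph. Describing block decompositions by projections $P$ with $HP$ symmetric goes back to Harrison [9] and was developed for families of symmetric matrices in [10]. Passing from local to global by connectedness is standard [4, 6].

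We add two observations. Linear combinations of log-likelihood ratios make *every* point a critical point, and a single common direction is enough to determine the projections. None of the results above is used in the proof. We first state and prove the theorem, and then compare the argument with earlier ones.

## 2. Theory

Let $\mathcal S\subset\mathbb R^d$ be open and connected. The observation is $\mathbf x=f(\mathbf s)$, where $\mathbf s=(\mathbf s_1,\dots,\mathbf s_n)\in\mathcal S^n$ and $f:\mathcal S^n\to\mathbb R^{nd}$ is continuous and injective. Connectedness and continuity are left implicit in [2], and the theorem is false without either of them (sec. 3). In [2], $f$ is also $C^1$ almost everywhere (*a.e.*), which we will not need. Matrices of size $nd\times nd$ are divided into $d\times d$ blocks, and $E_i$ is the coordinate projection onto the $i$-th block.

**Model** Given an auxiliary variable $\mathbf u\in\mathcal U$, the sources have density

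$$
p(\mathbf s|\mathbf u)=\prod_{i=1}^n\frac{\exp\big(\phi_i(\mathbf s_i)^T\eta_i(\mathbf u)\big)}{Z_i(\mathbf u)},\tag{1}
$$

where $\eta_i:\mathcal U\to\mathbb R^m$ and the $\phi_i:\mathcal S\to\mathbb R^m$ are twice differentiable. Noise Contrastive Estimation (NCE) fits a regression function

$$
r(\mathbf x,\mathbf u)=\sum_{j=1}^n\psi_j(h_j(\mathbf x),\mathbf u).\tag{2}
$$

The networks are smooth in [2]. We only need each $\psi_j(\cdot,\mathbf u):\mathbb R^d\to\mathbb R$ to be twice differentiable and $h=(h_1,\dots,h_n)$ to be $C^1$. The map $h$ is invertible *a.e.*, meaning injective outside a set of probability zero.

**Definition of Identifiability** The subspaces $h_j$ identify the sources if there are a permutation $\pi$ and maps $g_j:\mathcal S\to\mathbb R^d$, invertible *a.e.* onto their images, such that $h_j(f(\mathbf s))=g_j(\mathbf s_{\pi_j})$ for all $j$ and $\mathbf s$.

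**Theorem 1** (stated in [2]). *Suppose the model satisfies the following two assumptions.*

1. **Realizability Assumption:** *In the limit of infinite data, eqn. 2 attains the NCE optimum $\log\frac{p(\mathbf x|\mathbf u)}{p(\mathbf x)}$. Invertible maps preserve likelihood ratios, so this says, as in eqn. 4 of [2], that for each $\mathbf u$ and a.e. $\mathbf s$,*
$$r(f(\mathbf s),\mathbf u)=\log p(\mathbf s|\mathbf u)-\log p(\mathbf s).$$

2. **Separability Assumption:** *For each $\mathbf s\in\mathcal S^n$ and each nonzero $\mathbf z\in\mathbb R^d$, there are $\mathbf u_0,\dots,\mathbf u_{2nd}\in\mathcal U$ for which the vectors*
$$\bigotimes_{i=1}^n\left(\begin{bmatrix}\nabla\phi_i(\mathbf s_i)^T\\ (\nabla^2\phi_i(\mathbf s_i)\,\bar\times_3\,\mathbf z)^T\end{bmatrix}\big(\eta_i(\mathbf u_l)-\eta_i(\mathbf u_0)\big)\right),\qquad l=1,\dots,2nd,$$
*span $\mathbb R^{2nd}$. Here $\bigotimes$ is concatenation and $\bar\times_3$ contracts the last index with $\mathbf z$.*

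*Then the subspaces $h_1,\dots,h_n$ identify the sources.*

*Proof.* Put $w=h\circ f$. Call $q$ a *contrast* if it is a linear combination of functions $\log p(\cdot|\mathbf u)-\log p(\cdot|\mathbf u')$. By eqn. 1, $q$ is a sum of functions of single blocks, so its Hessian at $\mathbf s$ is $H=\operatorname{diag}(H_1,\dots,H_n)$. By realizability and continuity,

$$
q=Q\circ w\quad\text{on }\mathcal S^n,\tag{3}
$$

where $Q$ is the same combination of the functions $\mathbf y\mapsto\sum_j[\psi_j(\mathbf y_j,\mathbf u)-\psi_j(\mathbf y_j,\mathbf u')]$. The Hessian $G$ of $Q$ at $w(\mathbf s)$ is also block diagonal.

The $l$-th vector in the separability assumption lists the entries of $\nabla q(\mathbf s),H_1\mathbf z,\dots,H_n\mathbf z$ for $q=\log p(\cdot|\mathbf u_l)-\log p(\cdot|\mathbf u_0)$. Hence:

> **(S)** Given $\mathbf s$ and $\mathbf z\ne0$, the vectors $\nabla q(\mathbf s),H_1\mathbf z,\dots,H_n\mathbf z$ can be prescribed arbitrarily by choosing the contrast $q$.

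Steps 1–3 prove the theorem when $w$ is $C^1$. Step 4 removes that restriction.

*Step 1: Use contrasts with zero gradient.* Fix $\mathbf s$ and let $K=Dw(\mathbf s)$. Eqn. 3 gives

$$\nabla q=(Dw)^T(\nabla Q\circ w).$$

By (S) the left side takes every value at $\mathbf s$, so $K$ is invertible. Now consider only contrasts with $\nabla q(\mathbf s)=0$. For these, $\nabla Q(w(\mathbf s))=0$, so $\nabla q(\mathbf s+\delta)=(K+o(1))^T(GK\delta+o(|\delta|))$. That is,

$$H=K^TGK.$$

*Step 2: Identify the projections.* Fix $j$ and let $P=K^{-1}E_jK$. This is a projection of rank $d$ that does not depend on $q$. Since $G$ is symmetric and block diagonal, $HP=K^TGE_jK$ is symmetric. In blocks,

$$
H_iP_{ik}=(P_{ki})^TH_k.\tag{4}
$$

For $i\neq k$ and any $\mathbf z\ne0$, use (S) to arrange $H_i\mathbf z=P_{ik}\mathbf z$ and $H_k\mathbf z=0$. Multiplying eqn. 4 by $\mathbf z^T$ on the left and $\mathbf z$ on the right gives $|P_{ik}\mathbf z|^2=0$. So $P$ is block diagonal.

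Since $P$ is a nonzero projection, $P_{ii}\mathbf z=\mathbf z$ for some $i$ and some $\mathbf z\neq0$. Eqn. 4 with $k=i$ gives $H_i\mathbf z=(P_{ii})^TH_i\mathbf z$. By (S), $H_i\mathbf z$ is arbitrary, so $P_{ii}=I$. As $P$ has rank $d$, it equals $E_i$. Writing $\pi_j=i$, we have

$$
K^{-1}E_jK=E_{\pi_j}.\tag{5}
$$

The left sides are distinct for distinct $j$, so $\pi$ is a permutation.

*Step 3: Integrate.* The left side of eqn. 5 is continuous in $\mathbf s$ and takes finitely many values, so $\pi$ is constant on the connected set $\mathcal S^n$. The identity $E_jK=KE_{\pi_j}$ gives $\partial w_j/\partial\mathbf s_k=0$ for $k\ne\pi_j$. Thus $w_j$ is locally constant, hence constant, on each connected slice $\{\mathbf s:\mathbf s_{\pi_j}=\mathbf c\}$. In other words, $w_j(\mathbf s)=g_j(\mathbf s_{\pi_j})$.

Since $p(\mathbf s)>0$, the map $w$ is injective outside a Lebesgue null set. By Fubini's theorem, we can fix the blocks other than $\mathbf s_{\pi_j}$ so that $w$ is injective *a.e.* in $\mathbf s_{\pi_j}$. Only $g_j$ then varies, so $g_j$ is injective *a.e.* (and everywhere if $h$ is). This proves the theorem for $C^1$ mixing.

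*Step 4: Mixing that is not everywhere $C^1$.* We use the inverse function theorem and two classical facts about maps from an open subset of $\mathbb R^N$ to $\mathbb R^N$. A continuous injection is open (invariance of domain). A $C^1$ map sends the points with singular Jacobian to a null set (Sard).

Fix a point of $\mathcal S^n$. By (S), some $nd$ contrasts form a $C^1$ diffeomorphism $T$ on an open neighbourhood $U$ of it. By eqn. 3, $T=\Psi\circ w$ with $\Psi$ of class $C^1$. So $w|_U$ is injective, hence open, and has the $C^1$ inverse $v=T^{-1}\circ\Psi$. Shrink $U$ so that $B=w(U)$ is a product of $n$ open balls.

The homeomorphism $v$ cannot send a nonempty open set to a null set, so $Dv(\mathbf y)$ is invertible for a dense set of $\mathbf y\in B$. For such $\mathbf y$, the map $w$ is $C^1$ near $v(\mathbf y)$ and Steps 1–2 apply there. By eqn. 5, $Dv(\mathbf y)=K^{-1}$ has exactly one nonzero block in each block row and column. Write $D_jv_i=\partial v_i/\partial\mathbf y_j$. By continuity,

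$$
\text{at each point of }B\text{, for each }i\text{, at most one of }D_1v_i,\dots,D_nv_i\text{ is nonzero.}\tag{6}
$$

Suppose $D_jv_i(\mathbf y)=M\ne0$. Near any point where $D_jv_i=M$, eqn. 6 shows that $v_i$, and hence $D_jv_i$, depends on the $j$-th block alone. So the condition $D_jv_i=M$ is open and closed on the connected slice $\{\mathbf y'\in B:\mathbf y'_j=\mathbf y_j\}$, and holds on all of it. Slices with different $j$ intersect, so by eqn. 6 each $v_i$ depends on a single block throughout $B$. These blocks are distinct because $Dv$ is invertible somewhere.

Inverting, each $w_j$ is an injective function of $\mathbf s_{\pi_j}$ on $U$, for some permutation $\pi$. Overlapping neighbourhoods must have the same $\pi$, so $\pi$ is constant on $\mathcal S^n$. Hence $w_j$ is locally constant on the slices of Step 3, and the rest of that step applies. ∎

## 3. Comparison and Examples

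**The Original Argument** The sketch in [2] takes $v=w^{-1}$ to be twice differentiable with a full-rank Jacobian. Steps 1–3 alone cover that setting. They dispense with the inverse map, its second derivatives, the tensor form of the chain rule and the stacked $2nd\times2nd$ system. Step 4 deals with exceptional points, which the sketch does not treat.

The stacked system also leaves a gap. Its coefficients use the direction $\mathbf z_i=\partial v_i/\partial y_a$ in block $i$, where $y_a$ is a scalar coordinate. These directions vary with $i$ and may vanish, whereas separability concerns one common nonzero $\mathbf z$. The next example shows that the assumption does not extend to different directions, even nonzero ones. Step 2 avoids the issue because eqn. 4 is a matrix identity, which we may test on a direction of our choice.

**A Common Direction** Let $n=d=2$ and $\mathbf u=(\mu_1,\mu_2,\Lambda_1,\Lambda_2)$, where $\Lambda_i\succ I$ and $(\Lambda_1)_{11}=(\Lambda_2)_{22}$. Let $\mathbf s_i|\mathbf u\sim\mathcal N(\mu_i,\Lambda_i^{-1})$. Given the precisions, draw the means independently as $\mu_i\sim\mathcal N(0,I-\Lambda_i^{-1})$. Then $\mathbf s$ is marginally standard normal, so realizability holds with $f=h=\mathrm{id}$. Up to constants, the contrasts are the functions

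$$
\mathbf a^T\mathbf s+\tfrac12\mathbf s_1^TH_1\mathbf s_1+\tfrac12\mathbf s_2^TH_2\mathbf s_2,\qquad H_i=H_i^T,\quad (H_1)_{11}=(H_2)_{22}.
$$

If the second entry of $\mathbf z$ is nonzero, choose $H_2$ to prescribe $H_2\mathbf z$. The two free entries of $H_1$ then prescribe $H_1\mathbf z$. If the first entry is nonzero, exchange the roles. Finally, $\mathbf a$ prescribes the gradient, so separability holds. Its version with different directions fails, since the first entry of $H_1\mathbf e_1$ always equals the second entry of $H_2\mathbf e_2$.

In this example two unmixed second derivatives from different blocks agree for every contrast. This violates the variability condition of [3, Thm. 4.3]. With the vector of contrasts viewed as an additive generator, it also violates the second-order independence conditions of [4, 5, 6]. Theorem 1 is therefore not a special case of those results.

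**Continuity and Connectedness** Let $n=2$, $d=1$ and $\phi_i(t)=(\cos\omega t,\sin\omega t)$, with $\omega$ chosen to make the period $2$. Let $\eta_1(\mathbf u)$ and $\eta_2(\mathbf u)$ be independent and uniform on the unit disc. Separability holds because $\phi_i'$ and $\phi_i''$ are linearly independent.

Let $f$ exchange the squares $(0,1)\times(0,1)$ and $(2,3)\times(0,1)$ by translation and fix all other points. It preserves every $p(\cdot|\mathbf u)$, and $p(\mathbf s)$ factorizes, so $h=\mathrm{id}$ satisfies realizability. Yet $h_1(f(\mathbf s))$ is not a function of one source, even *a.e.* For $\mathcal S=(0,3)$, this $f$ is invertible and smooth *a.e.*, but discontinuous. For $\mathcal S=(0,1)\cup(2,3)$, it is a diffeomorphism of a disconnected set.

Both conventions of sec. 2 are thus needed for the statement in [2] to hold. Without them, Steps 1–3 still give the conclusion on every product of balls on which $f$ is $C^1$.

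## 4. Conclusion

Identifiability of nonlinear ISA with auxiliary variables reduces to the symmetry of $HP$, where $H$ is the Hessian of a contrast at a critical point and $P$ projects onto a learned subspace. The energy-based form of the model served only to make contrasts additive across sources and to express (S). The same proof therefore applies to any conditionally independent sources with twice differentiable log-densities satisfying (S).
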